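# On the dimension needed to embed $\ell_2^2$ metrics with small average distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\ell_2^2$ metric is a metric whose distances are the squared distances between points of $\mathbb R^d$, and its dimension is the least such $d$. Magen and Moharrami proved that dimension $n-1$ can be necessary for an $n$-point $\ell_2^2$ metric if every distance has to be roughly preserved. Their example has exponentially large aspect ratio and is easy to embed on average. They asked whether dimension reduction is possible on average.

We show that for every $\varepsilon>0$ and every large $n$ there is an $n$-point $\ell_2^2$ metric of aspect ratio $n^{o(1)}$ with the following property. Any embedding with average distortion $D$ into a $d$-dimensional $\ell_2^2$ metric, or into any $d$-dimensional normed space, has $D^2\log(d+1)\ge(\log n)^{1-\varepsilon}$. Thus constant average distortion can require dimension $\exp((\log n)^{1-o(1)})$, and polylogarithmic dimension can require average distortion $(\log n)^{1/2-o(1)}$. Both exponents are optimal. For normed targets the whole trade-off is optimal up to the $\varepsilon$.

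## 1 Introduction

Semidefinite relaxations of cut problems produce vectors $v_1,\dots,v_n$ whose squared distances obey the triangle inequality. The function $|v_i-v_j|^2$ is then an $\ell_2^2$ *metric*, and its *dimension* is the least $d$ for which the vectors can be taken in $\mathbb R^d$. The metric is $\mathrm{NEG}_{\rm sym}$ if the vectors can be chosen so that the triangle inequalities hold among all the points $\pm v_i$. We allow zero distances in targets and in intermediate constructions. The *aspect ratio* is the largest distance between distinct points divided by the smallest.

For uniform Sparsest Cut, what matters is how well such a metric embeds on average [1, 13].

**Definition 1** *A map between metric spaces has average distortion at most $D$ if it expands no distance and decreases the sum of all pairwise distances by a factor of at most $D$.*

After scaling, a map of distortion $D$ has average distortion at most $D$. Lower bounds for average distortion therefore apply to the usual distortion as well.

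Goemans showed that a $d$-dimensional $\ell_2^2$ metric embeds into $\ell_2$ with distortion $O(\sqrt d)$; see [8]. An analogue of the Johnson–Lindenstrauss lemma [6] for $\ell_2^2$ would thus give a geometric route to the $O(\sqrt{\log n})$ approximation of Arora, Rao and Vazirani [1]. Magen and Moharrami [8] ruled this out for worst-case distortion. For every function $D(n)$, they found an $n$-point metric that needs dimension $n-1$ at distortion $D(n)$.

Their example is a subset of the line with aspect ratio $\exp(\Omega(n\log n))$, and it has constant average distortion in dimension one. They left open whether constant average distortion is always attainable in low dimension, even in dimension $O(\log n)$.

The earlier lower bounds that we know for this question are logarithmic. For instance, Goemans's theorem applied to the Hamming cube gives $D^2d=\Omega(\log n)$. The recent integrality gap of OpenAI [11] gives nearly the same bound through $\ell_1$. Polynomial lower bounds are known in two neighboring settings. One is worst-case distortion from $\ell_1$ into $\ell_1^d$ [2]. The other is embedding general metrics into normed spaces [9, 10]. The examples there are expanders and graphs of large girth, and expanders are far from $\ell_2^2$.

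Our main result replaces $d$ by $\log d$ in the bound given by the cube, at the cost of an $\varepsilon$ in the exponent.

**Theorem 1** *For every $\varepsilon>0$ and all sufficiently large $n$ there is an $n$-point $\mathrm{NEG}_{\rm sym}$ metric of aspect ratio $n^{o(1)}$ with the following property. If it embeds with average distortion $D$ into an $\ell_2^2$ metric of dimension $d$, or into a normed space of dimension $d$, then*
$$D^2\log(d+1)\ \ge\ (\log n)^{1-\varepsilon}.$$

Compared with [8], the embedding only has to work on average, the target may be any normed space, and the aspect ratio is subpolynomial. In exchange, the dimension bound is smaller than $n-1$ and depends on $D$. The next theorem shows that a dependence on $D$ is unavoidable and that Theorem 1 is nearly tight. Its first part is a quick consequence of a theorem of Chang, Naor and Ren [3].

**Theorem 2** *Every $n$-point $\ell_2^2$ metric embeds*

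1. *into $\ell_\infty^d$ with average distortion $O(\sqrt{\log n/\log d})$, for each $2\le d\le n$;*
2. *into an $\ell_2^2$ metric of dimension $O(\log^5 n)$ with average distortion $O(\sqrt{\log n})$.*

We prove Theorem 1 in Section 2, deferring one lemma to Appendix A. Theorem 2 is proved in Appendix B.

The closest construction to ours is that of [11]. It glues many charts over one cube, pairs very small Hilbert space features with very large ones, and repairs triangle inequalities with Schoenberg kernels. It then differentiates a smoothed embedding. We use all of these devices. The repair in [11] is applied once and loses a logarithmic factor. Ours loses a constant and handles polynomials of any degree, so it can be iterated.

The degree argument uses dual block composition [7, 17, 18] and the idea of the pattern matrix method [16]. It ends with a noise operator and John's theorem [5], as in Pisier's bound on the $K$-convexity constant [12].

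## 2 The construction

It suffices to treat normed targets. Indeed, suppose $v_1,\dots,v_n$ define an $\ell_2^2$ metric, and put $\|z\|=\max_{i,j}\langle z,v_i-v_j\rangle$ on the span of their differences. No three of the vectors form an obtuse angle, so $\|v_a-v_b\|=|v_a-v_b|^2$.

A point of our space will be a formula that computes a polynomial. Two formulas for nearly the same polynomial will be close. This forces linear relations among the derivatives of any nonexpanding map, and we use these relations to show that in low dimension the derivatives are small.

For a multilinear polynomial $h$, write $\hat h(S)$ for its coefficients and $\|h\|_\infty$ for its maximum absolute value on $[-1,1]^l$. This maximum bounds every coefficient, and every first partial derivative on the cube.

Call $\sigma:Z\times Z\to[0,\infty]$ *admissible* if $Z$ splits into parts such that $\sigma$ is an $\ell_2^2$ metric on each part and is infinite between parts. The following lemma brings points with close polynomials together while keeping the metric in $\ell_2^2$.

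**Lemma 1** *Let $K$ exceed a large absolute constant, and let $l\le K$ and $R>0$. Let $\sigma$ be admissible on a finite set $Z$. Suppose that each $p\in Z$ carries a multilinear polynomial $h_p$ in $l$ variables, without constant term, such that*
$$|\hat h_p(\{i\})|\le KR,\qquad |\hat h_p(S)|\le RK^{-30|S|}\ \ (|S|\ge2),\qquad \|h_p-h_q\|_\infty\le\sigma(p,q).$$
*Then there is an $\ell_2^2$ metric $\rho$ on $Z$ with*
$$\|h_p-h_q\|_\infty\le\rho(p,q)\le123\min\{\sigma(p,q),\ \|h_p-h_q\|_\infty+R\}.$$

### The space

Fix a large integer $b$ and let $J$ tend to infinity. Put $k=b^J$ and $k_j=b^{J-j}$. The letter $C$ denotes absolute constants.

Let $\mathcal O$ be the set of odd functions $\gamma:\{\pm1\}^b\to\{\pm1\}$, each identified with its multilinear extension. Put $W_0=\mathbb R^k$ and $W_j=\mathbb R^{[k_j]\times\mathcal O}$ for $1\le j\le J$. We may assume $\dim W_j\le k^2/10$.

Split $v\in[-1,1]^{k_{j-1}}$ into $k_j$ blocks $v_\tau$ of length $b$, and define
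$$\Phi(v)=(\gamma(v_\tau))_{\tau,\gamma}\in W_j .$$
Let $E_j\subseteq W_j$ be the subspace of those $e$ for which $\langle e,\Phi(v)\rangle$ is linear in $v$. For such $e$, define $Le$ by $\langle e,\Phi(v)\rangle=\langle Le,v\rangle$. Then $\|Le\|_1\le\|e\|_1$.

A *chart* of level $j$ is a linear map $c:W_j\to\mathbb R^{k_j}$ of the following kind. For $j=0$, it changes the signs of some coordinates. For $j\ge1$, it keeps one coordinate $(\tau,c(\tau))$ for each $\tau$.

The scales are
$$r_0=k^{-\ln k},\qquad r_{j+1}=r_j^{300b},\qquad R_j=r_j^3 .$$
Let $G_0=R_0\mathbb Z^k\cap[-1/k,1+1/k]^k$. For $j\ge1$, let $G_j$ consist of the points of $W_j$ whose coordinates are multiples of $R_j$ and which can be written as
$$e+y,\qquad e\in E_j,\quad\|e\|_1\le k^2r_{j-1}^2,\quad\|y\|_1\le k^2r_j. \tag{1}$$

The space $X$ is the set of all sequences
$$p=(x_0,c_0,x_1,c_1,\dots,c_{J-1},x_J),$$
where $x_j\in G_j$ and $c_j$ is a chart of level $j$. Level $j$ has at most $|\mathcal O|^{k_j}$ charts and at most $(3/R_j)^{|\mathcal O|k_j}$ grid points. Hence
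$$\ln|X|=O_b\Big(\sum_j k_j(300b)^j\ln^2k\Big)=O_b(300^Jk\ln^2k). \tag{2}$$

To $p$ we attach polynomials on the cubes of the spaces $W_j$:
$$h_p^J(w)=\langle x_J,w\rangle,\qquad h_p^j(w)=\langle x_j,w\rangle+h_p^{j+1}(\Phi(c_jw)).$$
They have no constant term. They are multilinear because, by induction, no monomial of $h_p^j$ with $j\geq 1$ contains two variables with the same index $\tau$.

**Lemma 2** *There is an $\ell_2^2$ metric $\rho$ on $X$ with $\rho(p,q)\ge\|h_p^0-h_q^0\|_\infty$ for all $p,q$. Moreover, whenever $p$ and $q$ agree in all entries before $x_j$,*
$$\rho(p,q)\le123^{j+1}\big(\|h_p^j-h_q^j\|_\infty+R_j\big).$$

**Proof:** We first check that $h_p^j$ meets the coefficient conditions of Lemma 1 with $R=R_j$ and $K=r_j^{-4}$. Its linear coefficients are at most $3\le KR$ in absolute value.

For the other coefficients, write
$$h_p^j(w)=\sum_{i\ge j}\langle x_i,w_i\rangle,\qquad w_j=w,\quad w_{i+1}=\Phi(c_iw_i).$$
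The coordinates of $w_i$ are bounded by $1$ and have degree at most $b^{i-j}$. Suppose that $b^{i-j-1}<|S|\le b^{i-j}$ with $j<i\le J$, and write $x_i=e+y$ as in (1).

The terms with index below $i$ have degree less than $|S|$. So does $\langle e,w_i\rangle=\langle Le,c_{i-1}w_{i-1}\rangle$. The remaining terms give
$$|\hat h_p^j(S)|\le\|y\|_1+\sum_{i'>i}\|x_{i'}\|_1\le2k^2r_i\le\sqrt{r_i}\le r_j^{150|S|}\le RK^{-30|S|}.$$

We now define metrics $\rho_j$ on the tails $(x_j,c_j,\dots,x_J)$ by downward induction, maintaining $\rho_j\ge\|h_p^j-h_q^j\|_\infty$. Let $\rho_J$ be the $\ell_1$ distance, which is an $\ell_2^2$ metric. Given $\rho_{j+1}$, put
$$\sigma_j(p,q)=\|x_j-x_j'\|_1+\rho_{j+1}(p,q)$$
if the charts of level $j$ coincide, and put $\sigma_j(p,q)=\infty$ otherwise. Primes denote entries of $q$.

This function is admissible and dominates $\|h_p^j-h_q^j\|_\infty$, so Lemma 1 supplies $\rho_j$. Take $\rho=\rho_0$. If $p$ and $q$ agree before $x_j$, then $\rho_0\le123^j\rho_j$, and the upper bound follows. □

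By (1), $\|h_p^0-h_q^0\|_\infty$ differs from $\|x_0-x_0'\|_1$ by at most $1$. Thus $X$ has diameter $O(k)$, and its mean distance is at least $k/4$.

### Derivatives of a nonexpanding map

Let $Y$ be a $d$-dimensional normed space, and let $f:X\to Y$ satisfy $\|f(p)-f(q)\|\le\rho(p,q)+R_J$. Whenever $p$ and $q$ agree before $x_j$, we have
$$\|f(p)-f(q)\|\le124^{j+1}\big(\|h_p^j-h_q^j\|_\infty+R_j\big). \tag{3}$$
Put $\Lambda=124^{J+1}$, which is at most $k$. The notation $O^*(\cdot)$ hides a factor $k^C$. In particular, any quantity that is $O^*(r_0)$ tends to zero faster than every power of $1/k$.

Fix a smooth probability density supported on $[-1,1]$. Let $U_j\in W_j$ have independent coordinates with this density. Let $U_j'\in E_j$ be defined in the same way in an orthonormal basis of $E_j$. All these vectors are independent, and their $\ell_1$ norms are at most $k^2/10$.

We use one standard fact, proved by differentiating the density. If $U$ is one of these vectors and $g$ is bounded by $M$ where it is evaluated, then $z\mapsto\mathbb E\,g(rU+z)$ is smooth. Its first derivative is $O^*(M/r)$ and its second derivative is $O^*(M/r^2)$.

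Fix $u\in[0,1]^k$, and consider the random vectors
$$x_0=u+r_0U_0,\qquad x_j=r_{j-1}^2U_j'+r_jU_j\quad(j\geq1).$$
On $W_j$, let $\lfloor\cdot\rfloor$ round each coordinate down to a multiple of $R_j$. For a sequence of charts $c=(c_0,\dots,c_{j-1})$, and for $z\in W_j$ with $\|z\|_1\le r_j$, set
$$F_c(z)=\mathbb E\,f\big(\lfloor x_0\rfloor,c_0,\dots,\lfloor x_{j-1}\rfloor,c_{j-1},\lfloor x_j+z\rfloor,*\big).$$
Here $*$ completes the sequence with fixed charts and zero vectors. The argument of $f$ always lies in $X$. Let $A_c:W_j\to Y$ be the derivative of $F_c$ at $0$.

**Lemma 3** *If $j=J$, then $\|A_cz\|\le3\Lambda\|z\|_1$. If $j<J$, then for every chart $c_j$ and every $e\in E_{j+1}$,*
$$\|A_{c,c_j}e-A_c\,c_j^{\mathsf T}Le\|=O^*(r_0)\|e\|_1 .$$

**Proof:** Condition on everything except $U_j$. By (3), the integrand in $F_c$ then varies by $O^*(r_j)$. So the second derivative of $F_c$ is $O^*(1/r_j)$ on $\|z\|_1\le r_j/2$.

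Suppose $j=J$, and let $z$ be a coordinate vector. By (3), $\|F_c(R_Jz)-F_c(0)\|\le2\Lambda R_J$. Taylor's formula gives
$$\|A_cz\|\le2\Lambda+O^*(R_J/r_J)\le3\Lambda.$$

Suppose $j<J$. For $e\in E_{j+1}$ with $\|e\|_1\le k^2r_j^2$, compare the two points
$$\big(\dots,\lfloor x_j\rfloor,c_j,\lfloor e+r_{j+1}U_{j+1}\rfloor,*\big)\quad\text{and}\quad\big(\dots,\lfloor x_j+c_j^{\mathsf T}Le\rfloor,*\big),$$
whose earlier entries are equal. Both polynomials of level $j$ are within $O^*(R_j)$ of $\langle x_j+c_j^{\mathsf T}Le,w\rangle$. By (3), the expected difference $g(e)$ of the two values of $f$ is $O^*(R_j)$.

For small $z\in E_{j+1}$ we have
$$F_{c,c_j}(z)=\mathbb E\,g(r_j^2U_{j+1}'+z)+\mathbb E\,F_c\big(c_j^{\mathsf T}L(r_j^2U_{j+1}'+z)\big).$$
Differentiate at $z=0$. The first term contributes $O^*(R_j/r_j^2)$. The second contributes $A_cc_j^{\mathsf T}L+O^*(r_j^2/r_j)$. Both errors are $O^*(r_j)$. □

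### Degree and dimension

A function on a discrete cube has *pure degree at least $t$* if its Fourier coefficients of degree below $t$ vanish. The next lemma expands the inner product in the functions of $\mathcal O$, so that the parts of low degree have small weight. Below, $t$ ranges over the powers of two in $[1,b]$.

**Lemma 4** *There are odd functions $H_{t,\gamma}:\{\pm1\}^b\to\mathbb R$ of pure degree at least $t$, and numbers $m_t\le C\sqrt{t\ln b/b}$, such that for all $y,s\in\{\pm1\}^b$,*
$$\sum_{t,\gamma}H_{t,\gamma}(y)\gamma(s)=\frac{\langle y,s\rangle}{b},\qquad\sum_\gamma|H_{t,\gamma}(y)|=m_t .$$

**Proof:** Let $\theta_t=\sqrt{6t\ln b/b}$. On $[-1,1]$, write $a=\sum_t\psi_t(a)$, where
$$\psi_1(a)=a\mathbf 1_{|a|\le\theta_2},\qquad\psi_t(a)=a\mathbf 1_{\theta_t<|a|\le\theta_{2t}}\quad(t\ge2).$$
Every odd function bounded by $1$ is a convex combination of members of $\mathcal O$. So for each $y$, the function $s\mapsto\psi_1(\langle y,s\rangle/b)$ is a combination of members of $\mathcal O$ with total weight $\theta_2$. Start with its coefficients as $H_{1,\gamma}(y)$.

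For $t\ge2$, take $N=b^{2t}$ independent uniform points $y_i\in\{\pm1\}^b$ and independent uniform signs $\chi_i$. If exactly one index $i$ has $|\langle y_i,s\rangle|>b\theta_t$, put $g(s)=\chi_i\psi_t(\langle y_i,s\rangle/b)$. Otherwise put $g(s)=0$.

The function $g$ is odd and bounded by $\theta_{2t}$. We can therefore draw $\boldsymbol\gamma\in\mathcal O$ with conditional mean $g/\theta_{2t}$. Let
$$H(y)=\frac{2^b}{N}\sum_i\chi_i\mathbf 1_{y_i=y}.$$
Then
$$\theta_{2t}\,\mathbb E[H(y)\boldsymbol\gamma(s)]=\mathbb E[\chi_1g(s)\mid y_1=y]=\beta\,\psi_t(\langle y,s\rangle/b),$$
where $\beta=\Pr[|\langle y_2,s\rangle|\le b\theta_t]^{N-1}$. This number does not depend on $s$. By Hoeffding's inequality, $\beta\ge1-2Nb^{-3t}\ge1/2$.

Split $H=H^{<}+H^{\ge}$ into its parts of degree below $t$ and at least $t$. Each Fourier coefficient of $H$ has second moment $1/N$, so
$$\mathbb E\,\mathbb E_y|H^<|\le\sqrt{b^t/N}\le1/b.$$
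Also $\mathbb E_y|H|\le1$. Set $H_{t,\gamma}=(\theta_{2t}/\beta)\,\mathbb E[H^{\ge}\mathbf 1_{\boldsymbol\gamma=\gamma}]$, and add $(\theta_{2t}/\beta)\,\mathbb E[H^<\mathbf 1_{\boldsymbol\gamma=\gamma}]$ to $H_{1,\gamma}$. The first identity of the lemma now holds, and $\sum_\gamma\mathbb E_y|H_{t,\gamma}|\le C\sqrt{t\ln b/b}$ for every $t$.

Finally, we symmetrize twice. First replace each $H_{t,\gamma}$ by its odd part. Then replace it by $\mathbb E_\xi H_{t,\gamma^\xi}(\xi y)$, where $\xi$ is uniform in $\{\pm1\}^b$, products are coordinatewise, and $\gamma^\xi(s)=\gamma(\xi s)$. Both steps preserve the identity, the degree conditions and the weight bounds. The first gives pure degree at least $1$. The second makes $\sum_\gamma|H_{t,\gamma}(y)|$ independent of $y$. □

Let $A=A_\emptyset:\mathbb R^k\to Y$ be the derivative at level $0$.

**Lemma 5** *For every $u\in[0,1]^k$, and $y$ uniform in $\{\pm1\}^k$,*
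$$\mathbb E\|Ay\|\le\tfrac12(\ln b)^{2J}\sqrt{k\ln(d+1)} .$$

**Proof:** For $c=(c_0,\dots,c_j)$, let
$$B_c=\frac1{k_j}A_{c_0,\dots,c_{j-1}}c_j^{\mathsf T}:\mathbb R^{k_j}\to Y.$$
When $j=J$ we have $k_J=1$, and $B_c(y)=y\,a_c$ with $\|a_c\|\le3\Lambda$.

Let $j<J$ and $y\in\{\pm1\}^{k_j}$. Define $e\in W_{j+1}$ by $e_{\tau,\gamma}=\sum_tH_{t,\gamma}(y_\tau)$. By Lemma 4, $e\in E_{j+1}$ and $Le=y/b$. Lemma 3 gives
$$B_c(y)=A_ce/k_{j+1}+O^*(r_0).$$

For each $t$ with $m_t>0$ and each chart $c'$ of level $j+1$, put
$$\pi_t(c'\mid y)=\prod_\tau\frac{|H_{t,c'(\tau)}(y_\tau)|}{m_t},\qquad z_t(y,c')=\big(\operatorname{sign}H_{t,c'(\tau)}(y_\tau)\big)_\tau,$$
with $\operatorname{sign}0=1$. Then $\pi_t(\cdot\mid y)$ is a product probability measure. Comparing coordinates shows that $e=\sum_{t,c'}m_t\pi_t(c'\mid y)\,c'^{\mathsf T}z_t(y,c')$. Hence
$$B_c(y)=\sum_{t,c'}m_t\,\pi_t(c'\mid y)\,B_{c,c'}\big(z_t(y,c')\big)+O^*(r_0). \tag{4}$$

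We iterate (4) from level $0$, whose charts are the sign vectors $\xi$. Since $(\sum_tm_t)^J\le k$, the total error remains $O^*(r_0)$. We obtain
$$\frac{A(\xi y)}k=\sum_{\mathbf t,\lambda}\Psi_{\mathbf t,\lambda}(y)\,a_{\xi,\lambda}+O^*(r_0), \tag{5}$$
where $\mathbf t=(t_1,\dots,t_J)$ and $\lambda=(c_1,\dots,c_J)$. The real functions $\Psi_{\mathbf t,\lambda}$ do not depend on $\xi$. They are built from the function $y\mapsto y$ at level $J$, by repeatedly replacing $\Psi$ with
$$y\mapsto m_t\,\pi_t(c'\mid y)\,\Psi(z_t(y,c')).$$

This step is dual block composition, and it has two properties.

* *It multiplies weight by $m_t$.* If $y$ is uniform and $c'$ is drawn from $\pi_t(\cdot\mid y)$, then $z_t(y,c')$ is uniform, because the functions $H_{t,\gamma}$ are odd. So the mean absolute values of the new functions, summed over $c'$, equal $m_t\mathbb E|\Psi|$.
* *It multiplies pure degree by $t$.* A monomial $z^S$ becomes a constant multiple of $\prod_{\tau\in S}H_{t,c'(\tau)}(y_\tau)\prod_{\tau\notin S}|H_{t,c'(\tau)}(y_\tau)|$. This has pure degree at least $t|S|$.

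Consequently $\Psi_{\mathbf t,\lambda}$ has pure degree at least $T=t_1\cdots t_J$, and
$$\sum_\lambda\mathbb E|\Psi_{\mathbf t,\lambda}|=\prod_jm_{t_j}\le(C\sqrt{\ln b})^J\sqrt{T/k}. \tag{6}$$

In (5), replace $y$ by $\xi y$ and average over $\xi$. The right side becomes a sum of convolutions $\Psi_{\mathbf t,\lambda}*a_\lambda$, where $a_\lambda(\xi)=a_{\xi,\lambda}$. Now apply the noise operator $\mathcal N$, the averaging operator that multiplies Fourier coefficients of degree $i$ by $2^{-i}$. The left side is linear in $y$, so
$$\frac{Ay}{2k}=\sum_{\mathbf t,\lambda}(\mathcal N\Psi_{\mathbf t,\lambda}*a_\lambda)(y)+O^*(r_0).$$

By the triangle inequality, each convolution has mean norm at most $3\Lambda\,\mathbb E|\Psi_{\mathbf t,\lambda}|$. For a second bound, John's theorem gives a Euclidean norm on $Y$ with $|\cdot|\le\|\cdot\|\le\sqrt d\,|\cdot|$. Every Fourier coefficient of $\mathcal N\Psi_{\mathbf t,\lambda}$ is at most $2^{-T}\mathbb E|\Psi_{\mathbf t,\lambda}|$ in absolute value. Parseval's identity in the Euclidean norm therefore gives the first bound multiplied by $\sqrt d\,2^{-T}$.

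Distinguishing the cases $T\le\log_2(d+1)$ and $T>\log_2(d+1)$ gives
$$\sqrt T\min\{1,\sqrt d\,2^{-T}\}\le C\sqrt{\ln(d+1)}.$$
There are at most $(1+\log_2b)^J$ sequences $\mathbf t$. Combining these estimates with (6) and $\Lambda=124^{J+1}$, we get
$$\mathbb E\|Ay\|\le C\,(C\ln^{3/2}b)^J\sqrt{k\ln(d+1)}+O^*(r_0).$$
This implies the lemma for large $b$ and $J$. □

### Completing the proof of Theorem 1

Let $F(u)=\mathbb E\,f(\lfloor u+r_0U_0\rfloor,*)$. Its derivative at $u$ is the map $A$ of Lemma 5. For independent uniform $u,u'\in[0,1]^k$ and $y\in\{\pm1\}^k$, we claim that
$$\mathbb E\|F(u)-F(u')\|\le\mathbb E\|dF(u)\,y\|. \tag{7}$$

To see this, extend $F$ by reflection to the torus $(\mathbb R/2\mathbb Z)^k$. This changes neither side of (7). If $y^1,y^2,\dots$ are independent uniform sign vectors, then $u+\sum_{i\geq 1}2^{-i}y^i$ is uniform on the torus and independent of $u$. Along the $i$th step, the position is uniform and independent of $y^i$. So that step contributes at most $2^{-i}\,\mathbb E\|dF(u)y\|$, which proves (7).

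A uniform $p\in X$ can be coupled with a uniform $u\in[0,1]^k$ so that $\|x_0-u\|_1=O(1)$. By (3) with $j=0$, we then have $\|f(p)-F(u)\|=O(1)$. Lemma 5 and (7) give
$$\mathbb E_{p,q\in X}\|f(p)-f(q)\|\le(\ln b)^{2J}\sqrt{k\ln(d+1)}. \tag{8}$$

Given $n$, choose the largest $J$ with $k^{1+7/\ln b}\le\ln n$. By (2), $|X|=n^{o(1)}$. Make $n$ points by taking copies of the points of $X$, in numbers as equal as possible, and add $R_J$ to the distance between any two distinct points. The result is an $\ell_2^2$ metric of aspect ratio $O(k/R_J)=n^{o(1)}$.

Take any nonexpanding map on this space, and restrict it to one copy of each point. The restriction is a map $f$ to which (8) applies. Passing between the two spaces changes mean distances by $o(1)$. Hence average distortion $D$ forces
$$D^2\ln(d+1)=\Omega\big(k(\ln b)^{-4J}\big)=\Omega\big(k^{1-4\ln\ln b/\ln b}\big).$$
Since $k\ge(\ln n)^{1/(1+7/\ln b)}/b$, a sufficiently large $b=b(\varepsilon)$ gives the inequality of Theorem 1.

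It remains to make the metric $\mathrm{NEG}_{\rm sym}$. Let $\Delta$ be its diameter, and replace $\rho$ by $\Delta(1-e^{-\rho/\Delta})$. This changes distances by a factor of at most $2$.

By Schoenberg's theorem [15], the new metric is realized, up to scale, by unit vectors with inner products $P_{pq}=e^{-\rho(p,q)/\Delta}$. Each triangle inequality among these vectors and their negatives has one of the forms
$$1+P_{po}+P_{oq}+P_{pq}\ge0,\qquad 1-P_{po}-P_{oq}+P_{pq}\ge0.$$
The first is trivial. The second follows from $P_{pq}\ge P_{po}P_{oq}$. This proves Theorem 1. □

## 3 Discussion

Theorem 1 answers the question of [8] in the negative, for every average distortion up to $(\log n)^{1/2-\varepsilon}$.

It also limits the approach to Sparsest Cut that motivated the question. Suppose that every $n$-point $\ell_2^2$ metric embeds with average distortion $D\le\log n$ into an $\ell_2^2$ metric of dimension $d$. A subset of $\mathbb R^d$ without obtuse angles has at most $2^d$ points [4]. A nonexpanding image of the $n$-point path therefore has diameter at most $2^d$, which forces $d=\Omega(\log n)$. Together with Theorem 1, this gives
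$$D\sqrt d\ge(\log n)^{1-o(1)}.$$
So the guarantee obtained by reducing dimension and then applying Goemans's bound is nearly logarithmic at best.

The path with equal edges was proposed in [8] as a candidate hard instance. Appendix B shows that it has constant distortion in dimension $O(\log^5n)$, so it can give only polylogarithmic lower bounds.

Two questions remain. We do not know whether constant average distortion can require dimension $n^{\Omega(1)}$; our construction loses a factor at each of its $J$ levels. We also do not know whether the first part of Theorem 2 has a counterpart for $\ell_2^2$ targets when $d$ is between polylogarithmic and polynomial.

## Appendix

## A Proof of Lemma 1

Scale so that $R=1$. The *defect* of a symmetric function $Q$ at a triple $(p,o,q)$ is
$$Q(p,q)-Q(p,o)-Q(o,q).$$
We build a squared Euclidean distance with small defects, and then cancel them using truncations of $\sigma$.

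Write
$$[a,a']_s=\frac{\min(a,s)\min(a',s)}{s}=\min\{aa'/s,\ a,\ a',\ s\}.$$
The function $\sigma_s=s(1-e^{-\sigma/s})$ is a squared Euclidean distance, since $e^{-\sigma/s}$ is positive semidefinite [15]. It lies between $\frac12\min(\sigma,s)$ and $\min(\sigma,s)$. The triangle inequality for $\sigma$ shows that the defect of $\sigma_s$ is at most
$$-\frac{\sigma_s(p,o)\sigma_s(o,q)}s\le-\frac14[\sigma(p,o),\sigma(o,q)]_s. \tag{9}$$

**A smooth absolute value.** For a standard Gaussian $G$, let $N_s(t)=\mathbb E|t+sG|-\mathbb E|sG|$. Let $N=\mathbb E_sN_s$, where $s$ has density $1/(s\ln K)$ on $[K^{-2},K^{-1}]$.

The function $N_s''$ is twice the density of $sG$. Hence $N$ is even and convex, $N(0)=N'(0)=0$, and
$$|N'|\le1,\qquad N''\le K^2,\qquad|N'''|\le K^4,\qquad N(t)\ge|t|-1/K.$$
Moreover $N_s''\le1/s$, $\int_0^\infty N_s''=1$ and $\int_0^\infty tN_s''(t)\,dt\le s$. These three bounds give
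$$N_s(x+y)-N_s(x)-N_s(y)\le\int_0^{|x|}\!\!\int_0^{|y|}N_s''(x'+y')\,dy'\,dx'\le[|x|,|y|]_s. \tag{10}$$

Let $\mu$ be the measure on $(0,\infty)$ with density $\frac2\pi\mathbb E_se^{-s^2\omega^2/2}$. Its mass is at most $K^2$, and its second moment is at most $K^6$. Fourier inversion gives
$$N(t)=\int\frac{1-\cos\omega t}{\omega^2}\,d\mu(\omega),$$
so $N(t-t')$ is a squared Hilbert distance. Also $N'(t-t')=\langle\varphi(t),\psi(t')\rangle$ in $L_2(\mu;\mathbb R^2)$, where
$$\varphi(t)=\Big(\frac{\sin\omega t}\omega,\,-\cos\omega t\Big),\qquad\psi(t)=\Big(\cos\omega t,\,\frac{\sin\omega t}\omega\Big).$$
On $[-K,K]$, both maps are bounded by $K^4$ and are $K^4$-Lipschitz.

**The squared distance.** Let $\mathcal P$ be the convex set of polynomials that satisfy the coefficient conditions of the lemma. For $h\in\mathcal P$, let $u$ be the vector of its linear coefficients, and let $\tilde h$ be its nonlinear part. Then
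$$\sum_{|S|\ge2}|S|^2|\hat h(S)|\le\eta:=K^{-50}. \tag{11}$$

For $|S|\ge2$, put $\Gamma=\Gamma_S=K^{|S|}$ and
$$\alpha_S(h)=\Gamma^8\,\hat h(S)\bigotimes_{i\in S}\varphi(u_i),\qquad\beta_S(h)=\Gamma^{-8}\bigotimes_{i\in S}\psi(u_i).$$
The tensor products are bounded by $\Gamma^4$ and are $|S|\Gamma^4$-Lipschitz in $h$. Given $h,h'\in\mathcal P$, put $\delta=\|h-h'\|_\infty$, and let $\Delta$ denote the difference of the values at $h$ and $h'$. Then
$$|\Delta\alpha_S|\le\Gamma^{13}\min(\delta,\Gamma^{-30}),\qquad|\Delta\beta_S|\le\Gamma^{-3}\min(\delta,1). \tag{12}$$

Define the squared Hilbert distance
$$Q(h,h')=\sum_iN(u_i-u_i')+\frac12\sum_S|\Delta\alpha_S-\Delta\beta_S|^2 .$$
Put $v_i=N'(u_i-u_i')$. Expanding the squares and using $N'(0)=0$, we get
$$Q=\kappa+\frac12\sum_S\big(|\Delta\alpha_S|^2+|\Delta\beta_S|^2\big),\qquad\kappa(h,h')=\sum_iN(u_i-u_i')+\tilde h(v)+\tilde h'(-v).$$

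Let $g$ be a difference of members of $\mathcal P$, with linear coefficients $g_i$. The derivative of $\kappa$ in its first argument, in direction $g$, is
$$\partial_g\kappa(h,h')=g(v)+\sum_i\big(\partial_i\tilde h(v)-\partial_i\tilde h'(-v)\big)N''(u_i-u_i')\,g_i .$$
By (11), this is at most $2\|g\|_\infty$ in absolute value.

As a function of $h'$, this derivative is $K^4\|g\|_\infty$-Lipschitz. Indeed, a unit change in $h'$ has three effects, which we measure in multiples of $\|g\|_\infty$.

* Each $v_i$ moves by at most $K^2$, so $g(v)$ changes by at most $K^3$.
* At fixed $v$, each $\partial_i\tilde h'$ changes by at most $2$, which contributes at most $2K^3$.
* The changes of $v$ and $N''$ inside the sum contribute at most $4\eta K^4$.

**The defects.** Take $h_1,h_0,h_2\in\mathcal P$, with $h_0$ in the middle position. Put $a=\|h_1-h_0\|_\infty$ and $a'=\|h_2-h_0\|_\infty$. By symmetry, assume $a\le a'$.

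Integrate $\partial_g\kappa(\cdot,h_2)-\partial_g\kappa(\cdot,h_0)$ from $h_0$ to $h_1$, with $g=h_1-h_0$. This bounds the defect of $\kappa$ by $\min(4a,K^4aa')$. If $a\le K^{-4}$, that bound is at most $4[a,a']_{K^{-4}}$.

Suppose instead that $a>K^{-4}$. The nonlinear terms of $\kappa$ then contribute at most $6\eta\le[a,a']_{K^{-4}}$ to the defect.

Let $a_i$ and $a_i'$ be the absolute values of the linear coefficients of $h_1-h_0$ and $h_2-h_0$. By (11), $\sum_i a_i\le2a$ and $\sum_i a_i'\le2a'$. The numbers
$$\vartheta_i=\max\Big\{\frac{a_i}{2a},\ \frac{a_i'}{2a'},\ \frac1K\Big\}$$
lie in $[1/K,1]$ and have sum at most $3$. By (10), the remaining terms of $\kappa$ contribute at most
$$\sum_i\mathbb E_s[a_i,a_i']_s\le4\sum_i\vartheta_i\,\mathbb E_s[a,a']_{s/\vartheta_i}\le\frac{12}{\ln K}\int_{K^{-2}}^1[a,a']_s\,\frac{ds}s .$$

By (12) and the Cauchy–Schwarz inequality, the defect of $\frac12|\Delta\alpha_S|^2$ is at most $\Gamma^{-4}[a,a']_{\Gamma^{-30}}$. Likewise, the defect of $\frac12|\Delta\beta_S|^2$ is at most $\Gamma^{-6}[a,a']_1$. Note that $\sum_S\Gamma_S^{-4}\le1$.

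Adding these bounds, the defect of $Q$ is at most $\int[a,a']_s\,d\nu(s)$ for a fixed measure $\nu$ on $(0,1]$. Its mass is at most $4+24+1+1=30$, and we may take it to include a unit atom at $s=1$.

**The metric.** Put
$$\rho(p,q)=Q(h_p,h_q)+4\int\sigma_s(p,q)\,d\nu(s).$$
This is a squared Euclidean distance. Since $\sigma(p,q)\ge\delta=\|h_p-h_q\|_\infty$, inequality (9) shows that $\rho$ has no positive defect. So $\rho$ is an $\ell_2^2$ metric.

The derivative bound gives $\kappa\le2\delta$, and with (12) it gives $Q\le3\delta$. Hence
$$\rho\le3\delta+120\min(\sigma,1)\le123\min\{\sigma,\delta+1\}.$$

Finally, $Q\ge\sum_iN(u_i-u_i')\ge\max(\delta-2,0)$, while $4\sigma_1\ge2\min(\delta,1)$. Adding these gives $\rho\ge\delta$. □

## B Proof of Theorem 2

**Embedding into $\ell_\infty^d$.** We use the following special case of [3, Theorem 3]. There is an absolute constant $c>0$ such that, for every $n$-point $\ell_2^2$ metric $\rho$ and every $\tau>0$, some random nonempty subset $Z$ satisfies
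$$\Pr[\,p\in Z\text{ and }\rho(q,Z)\ge c\lambda\tau\,]\ge c\,n^{-\lambda^2}$$
whenever $\rho(p,q)\ge\tau$ and $0<\lambda\le1/2$.

Let $\Delta$ be the mean distance. We distinguish the two usual cases, as in [1, 13].

Suppose that at least half of the ordered pairs are at distance at least $\tau=\Delta/8$. Take $\lambda=\frac12\sqrt{\log d/\log n}$ and $d$ independent sets $Z_i$. The map $p\mapsto(\rho(p,Z_i))_i$ into $\ell_\infty^d$ is nonexpanding. It separates each such pair by $c\lambda\tau$ with constant probability, so some outcome has average distortion $O(1/\lambda)$.

Otherwise, some ball of radius $\Delta/8$, centered at a point $o$, contains half of the points. The function $\rho(\cdot,o)$ has mean at least $\Delta/2$, so it has average distortion $O(1)$.

**Embedding into $\ell_2^2$.** Taking the better coordinate in the case $d=2$, we get a map into the line with average distortion $O(\sqrt{\log n})$. Scale its image to have diameter $1$, so that its mean distance is at least $1/n$. Round each gap between consecutive points down to a multiple of $n^{-3}$. This expands nothing and loses only a constant factor in the mean.

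It therefore suffices to embed the path $\{0,\dots,M\}$, where $M=2^\ell$, with constant distortion in dimension $O(\ell^5)$. We use random Fourier features [14]. Let $\sigma_s(t)=s(1-e^{-|t|/s})$ and
$$\phi(t)=\sigma_M(t)+\frac1\ell\sum_{i=0}^\ell\sigma_{2^i}(t).$$
For $|t|\le M$ we have $|t|/2\le\phi(t)\le3|t|$. For integers with $1\le|t|\le|t'|\le M$, inequality (9) at the scale $2^i\le|t|<2^{i+1}$ gives
$$\phi(t)+\phi(t')-\phi(t+t')\ge\frac{|t|}{8\ell}.$$

We can write $\phi(t)=\int_0^\infty(1-\cos\omega t)\,d\nu(\omega)$, where $\nu$ has density at most $3\min(M^2,\omega^{-2})$. This follows from the corresponding density $\frac2\pi s^2/(1+s^2\omega^2)$ for $\sigma_s$. Thus
$$V=\int\min(\omega,1)\,d\nu=O(\ell).$$
Draw $\omega$ from $\min(\omega,1)\,d\nu/V$, and put
$$\phi_\omega(t)=\frac{V(1-\cos\omega t)}{\min(\omega,1)}.$$
Then $\phi_\omega(x-x')$ is a squared Euclidean distance in the plane, and $\mathbb E\phi_\omega=\phi$.

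The function $\phi_\omega$ changes by at most $2V$ between consecutive integers. Therefore
$$|\phi_\omega(t)|\le2V|t|,\qquad|\phi_\omega(t)+\phi_\omega(t')-\phi_\omega(t+t')|\le4V|t|.$$

Average $O(V^2\ell^3)=O(\ell^5)$ independent samples. By Hoeffding's inequality and a union bound over $O(M^2)$ pairs, with positive probability both quantities are within $|t|/(8\ell)$ of their means for all $t,t'$. The average is then an $\ell_2^2$ metric of dimension $O(\ell^5)$ that is within a constant factor of the path metric. □
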